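\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,framed,hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem{definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ECT}{\mathrm{ECT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\conv}{\operatorname{conv}}

\title{Learning Linear Random Utility Models from Small Slates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choices from small slates are used to predict what a population would choose from a large one. For an arbitrary random utility model on $n$ items, this requires slates of size $\Theta(\sqrt n)$. We determine the slate size required when the items have $d$ known features and utilities are linear, with \emph{no} assumption on how tastes are distributed. Reading slates as simplices and users as directions, we use the Euler Characteristic Transform~(ECT) to recover every choice probability exactly from slates of size $d+1$. We then show that (i)~slates of size $\lfloor d/3\rfloor$ can be useless, since two populations may agree on all of them while one item has share almost one in the first and zero in the second, and that (ii)~for fixed $d\ge2$ and small $\eps$, predicting a choice probability to accuracy $\eps$ from slates of size $d+1$ takes $\Theta(n^{2\lfloor (d-1)/2\rfloor}\eps^{-2})$ queries, even with adaptivity. The required slate size is therefore $\Theta(d)$ at every nontrivial accuracy. Approximation saves a square root in the number of items, but at most a constant factor in the number of features.
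\end{abstract}

\section{Introduction}

Learning from the choices of a heterogeneous population is usually formalized through random utility models~(RUMs): a random user sees a \emph{slate} of items and selects the one of highest utility. Since users can inspect only a few items, a basic question is how large the slates must be for the observed choices to predict choices from the whole catalogue. \citet{chierichetti2024} answered it for arbitrary RUMs on $n$ items, proving that size $\Theta(\sqrt n)$ is \emph{necessary and sufficient} for a small constant error. For a catalogue of products, or of responses of a language model, such slates are far too large to display.

The standard remedy is to describe each item by $d$ features and each user by a linear utility. This is the setting of pure characteristics demand~\citep{berry2007}, random expected utility~\citep{gul2006}, and linear social choice for preference learning~\citep{ge2024}. Every RUM on $d+1$ items is of this form, so the bounds of \citet{chierichetti2024} place the required slate size between the orders $\sqrt d$ and $\sqrt n$. To our knowledge, its true order has remained open, as has the number of queries needed. We determine both.

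Our starting point is the work of \citet{wang2026} on simplicial message passing. They observe that once every simplex of a mesh knows its own \emph{entry time}, i.e., the largest inner product of one of its vertices with a direction, a signed sum of simplex-wise readouts computes the ECT. This sum depends only on the region that the mesh covers. In a choice model, a simplex is a small slate, a direction is a user, and the entry time is the utility of the chosen item. Moreover, the sum is linear, so it survives averaging over users. Different simplices can thus be evaluated by \emph{different} anonymous people.

\paragraph{Our contributions.}
Throughout, the catalogue is a given finite subset of $\R^d$ and the distribution of users is arbitrary.
\begin{enumerate}
\item \textbf{Choice recovery:} The choice probabilities on any slate are signed sums of those on slates of size at most $d+1$. For \emph{every} catalogue that affinely spans $\R^d$, size $d$ fails to identify them~(Section~\ref{sec:recovery}).
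\item \textbf{Slate size for prediction:} There are catalogues on which slates of size $\lfloor d/3\rfloor$ do essentially no better than the constant guess $1/2$~(Theorem~\ref{thm:blind}). This raises the lower bound from $\Omega(\sqrt d)$ to the optimal order $\Omega(d)$.
\item \textbf{Query complexity:} For slates of size $d+1$, we give upper and lower bounds that match in the number of items, the accuracy, and the confidence~(Theorems~\ref{thm:upper}--\ref{thm:lower}). For fixed $d$, polynomially many queries predict all $2^n-1$ slates at once.
\end{enumerate}
Thus the feature dimension alone governs how many items a user has to see, while the face numbers of convex polytopes govern how many users have to be asked.

\paragraph{Related work.}
The closest work is that of \citet{chierichetti2024}. We follow them in relating small slates to distributions with equal low-order marginals, a subject that goes back to approximate inclusion--exclusion~\citep{linial1990,bogdanov2016}. \citet{halpern2024} show that plurality winners cannot in general be computed from queries that omit even one candidate. Very small queries are known to suffice under other assumptions, such as Gaussian utilities~\citep{cherapanamjeri2025} or access to a continuum of feature vectors~\citep{gautier2013,ge2026}. \citet{chang2022} characterize when feature-based models can approximate every RUM.
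On the geometric side, the identity behind Lemma~\ref{lem:recovery} is classical in substance. It is related to the critical point index of \citet{banchoff1967}, to the Heaviside filtration of \citet{varchenko1987}, and to the abstract tubes of \citet{naiman1997}, and the latter two also yield inclusion--exclusion formulas of depth bounded by the dimension. What we claim as new are the resulting characterizations of slate size and query complexity, in particular the lower bounds. These use random polynomials as in secret sharing~\citep{shamir1979} and moment matching with Chebyshev polynomials~\citep{wu2019}.

\begin{framed}
\noindent The learner in this paper can neither \emph{design items} nor \emph{ask the same user twice}, and it knows nothing about the population. The only structure available to it is the position of the items in $\R^d$.
\end{framed}

\section{Background}\label{sec:background}

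We first fix the learning model and then collect the geometric facts that we use. We write $[N]=\{1,\dots,N\}$, $\TV$ for total variation distance, and $\|\psi\|$ for the total mass of $|\psi|$ when $\psi$ is a signed measure.

\subsection{Linear random utility models}

A \emph{catalogue} consists of $n\ge2$ distinct points $x_i\in\R^d$, indexed by a set $V$ of items. A \emph{user} is a vector $\nu\in\R^d$, called \emph{generic} if the utilities $x_i\cdot\nu$ are pairwise distinct. From a \emph{slate} $\emptyset\ne S\subseteq V$, a generic user chooses $c_\nu(S):=\arg\max_{i\in S}x_i\cdot\nu$. A \emph{population} is a probability measure $\mu$ on generic users, with choice probabilities
\begin{equation}
P^\mu_S(i):=\mu\{\nu:c_\nu(S)=i\}.
\end{equation}
We use the same notation for signed measures. The learner knows the catalogue. In a \emph{query}, it names a slate $S$ and receives $c_\nu(S)$ for a fresh user $\nu\sim\mu$. Queries may be adaptive and randomized.

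\begin{definition}[Required slate size]
An \emph{$(\eps,\delta)$-predictor} for a slate $T$ and an item $i\in T$ makes a fixed finite number of queries and, for every population $\mu$, outputs a number within $\eps$ of $P_T^\mu(i)$ with probability at least $1-\delta$. We let $k(d,\eps)$ be the least $k$ such that, for every catalogue in $\R^d$, every pair $(T,i)$ has an $(\eps,1/3)$-predictor that queries only slates of size at most $k$.
\end{definition}

\subsection{Triangulations}

Every convex polytope $Q$ can be triangulated using only its own vertices. Given a vertex $v$, a \emph{pulling triangulation} does so in such a way that every simplex not containing $v$ lies in the relative boundary $\partial Q$~\citep{deloera2010}. If $Q$ has dimension $D\ge1$, the simplices in $\partial Q$ form a simplicial $(D-1)$-sphere whose vertex links are $(D-2)$-spheres. We count their faces with the Upper Bound Theorem.

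\begin{theorem}[\citet{mcmullen1970}, \citet{stanley1975}]\label{thm:ubt}
A simplicial $(e-1)$-sphere with at most $n$ vertices has $O_e(n^{\lfloor e/2\rfloor})$ faces.
\end{theorem}

\subsection{The Euler characteristic transform}

Let $K$ be a finite simplicial complex embedded in $\R^d$, with support $|K|$. The entry time of a simplex $\sigma$ is $t_\nu(\sigma):=\max_{i\in\sigma}x_i\cdot\nu$. The ECT~\citep{turner2014,curry2022} is
\begin{equation}\label{eq:ect}
\ECT(K)(\nu,t):=\sum_{\sigma\in K}(-1)^{\dim\sigma}\,\1\{t_\nu(\sigma)\le t\}
=\chi\bigl(\{y\in|K|:y\cdot\nu\le t\}\bigr).
\end{equation}
The second equality holds because the set on the right deformation retracts onto the subcomplex spanned by the vertices of height at most $t$.

\section{Choice recovery}\label{sec:recovery}

We triangulate the convex hull of a large slate and treat each simplex as a small slate. Subtracting the ECT of the boundary from that of the hull leaves a step function with a single jump, located at the utility of the chosen item.

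\begin{restatable}[Choice recovery]{lemma}{recovery}\label{lem:recovery}
Let $T$ be a slate, let $Q=\conv\{x_i:i\in T\}$ have dimension $D$, and let $K$ be a triangulation of $Q$ with vertices in $T$. Let $K^\circ$ consist of the simplices not contained in $\partial Q$. For every population $\mu$ and item $i$,
\[
P^\mu_T(i)=\sum_{\sigma\in K^\circ:\ i\in\sigma}(-1)^{D-\dim\sigma}\,P^\mu_\sigma(i).
\]
\end{restatable}

\begin{restatable}[Identification]{corollary}{identification}\label{cor:id}
Suppose the affine hull of the catalogue has dimension $D$. The choice probabilities on slates of size at most $k$ determine those on all slates, for every population, if and only if $k\ge D+1$.
\end{restatable}

The coefficients in Lemma~\ref{lem:recovery} do not depend on the population, so they can be computed before any data is collected. Notice that Corollary~\ref{cor:id} concerns exact recovery: the two populations in its proof differ by an exponentially small amount. On a catalogue of $d+1$ items, slates of size $O(\sqrt d)$ already achieve constant error~\citep{chierichetti2024}. The next section shows that this saving disappears on larger catalogues.

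\section{The slate size required for prediction}\label{sec:slate}

We construct catalogues from arrangements of halfspaces. Given $a_1,\dots,a_{n-1}\in\R^d$, call $Y\subseteq[n-1]$ a \emph{pattern} if some $\nu$ satisfies $a_j\cdot\nu>0$ for $j\in Y$ and $a_j\cdot\nu<0$ for $j\notin Y$. The \emph{moments} of a signed measure $\psi$ on patterns are $\widehat\psi(U):=\psi\{Y:Y\supseteq U\}$, and $|U|$ is the order of the moment.

\begin{restatable}[From patterns to users]{lemma}{patterns}\label{lem:patterns}
Given $a_1,\dots,a_{n-1}\in\R^d$, there are a catalogue in $\R^d$ with $V=\{0,\dots,n-1\}$ and a generic user for each pattern, such that the following holds. For all distributions $\mu,\mu'$ on patterns, regarded as populations, and all slates $S$,
\[
P^\mu_V(0)=\mu(\{\emptyset\})
\qquad\text{and}\qquad
\TV\bigl(P^\mu_S,P^{\mu'}_S\bigr)\le\sum_{\emptyset\ne U\subseteq S\setminus\{\min S\}}\bigl|\widehat\mu(U)-\widehat{\mu'}(U)\bigr|.
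\]
\end{restatable}

We therefore need two distributions with equal low-order moments and very different probabilities of the empty pattern. The usual examples for order $h$ are mixtures of independent bits on about $h^2$ coordinates. Giving each bit its own dimension leads to the bound $\sqrt d$. We instead obtain many nearly independent bits from a single polynomial, which costs only $3h$ dimensions.

\begin{restatable}[Indistinguishable populations]{theorem}{blind}\label{thm:blind}
Let $d\ge6$, $h=\lfloor d/3\rfloor$, and $0<\eta\le1/4$. There are $n_0=(d/\eta)^{O(d)}$ and $C=C(d,\eta)$ such that, for every $n\ge n_0$, some catalogue of $n$ items in $\R^d$ has an item $0$ and two populations $\mu^+,\mu^-$ with
\begin{enumerate}
\item[(i)] $P^{\mu^+}_V(0)\ge1-3\eta$ and $P^{\mu^-}_V(0)=0$;
\item[(ii)] $P^{\mu^+}_S=P^{\mu^-}_S$ whenever $|S|\le h$;
\item[(iii)] $\TV(P^{\mu^+}_S,P^{\mu^-}_S)\le C\,(|S|/n)^h$ for every slate $S$.
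\end{enumerate}
\end{restatable}

\begin{proof}[Proof sketch]
The items other than $0$ are lattice points $(i,z)$. A user holds a polynomial $p$ of degree less than $h$ and a width $\rho$, and prefers $(i,z)$ to item $0$ when $z<p(i)<z+\rho$. This is a linear inequality in $3h$ monomials of $(i,z)$. If $p$ is random and widely spread, the fractional parts of any $h$ of its values are nearly uniform, even given the integer parts. A moment of order $j<h$ is then nearly proportional to $\rho^j$, whereas the pattern is empty for $\rho=0$ and rarely empty for $\rho$ above a small threshold. Two suitable mixtures over $\rho$ thus have almost equal moments. We remove the remaining discrepancy exactly by adding a small mass of patterns with fewer than $h$ elements. Appendix~\ref{app:proofs} contains the details.
\end{proof}

\begin{restatable}[Required slate size]{corollary}{slatesize}\label{cor:size}
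For all $d\ge1$ and $0<\eps<1/2$,
\[
\lfloor d/3\rfloor<k(d,\eps)\le d+1.
\]
If $\eps<2^{-d-1}$, then $k(d,\eps)=d+1$.
\end{restatable}

\section{Query complexity}\label{sec:queries}

Lemma~\ref{lem:recovery} combines exact probabilities, whereas a learner only has samples. The statistical cost depends on the number of terms in the sum, which we control by the choice of triangulation. Throughout this section, $m:=\lfloor(d-1)/2\rfloor$.

\subsection{Prediction from a pulling triangulation}

\begin{restatable}[Upper bound]{theorem}{upperbd}\label{thm:upper}
Let $0<\eps,\delta<1/2$. For every catalogue of $n$ items in $\R^d$, every pair $(T,i)$ has a nonadaptive $(\eps,\delta)$-predictor that makes
$O_d\bigl(n^{2m}\eps^{-2}\log(1/\delta)\bigr)$
queries to slates of size at most $d+1$. With $O_d\bigl(n^{d+m+1}\eps^{-2}(n+\log(1/\delta))\bigr)$ such queries, all pairs $(T,i)$ are predicted within $\eps$ simultaneously with probability at least $1-\delta$.
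\end{restatable}

\subsection{Optimality among adaptive learners}

\begin{restatable}[Lower bound]{theorem}{lowerbd}\label{thm:lower}
Let $d\ge2$, $n\ge3d$, $0<\eps\le2^{-d}/3$, and $0<\delta\le1/8$. Some catalogue of $n$ items in $\R^d$ has an item $0$ such that every $(\eps,\delta)$-predictor for $(V,0)$ with slates of size at most $d+1$ makes
$\Omega_d\bigl(n^{2m}\eps^{-2}\log(1/\delta)\bigr)$
queries. If $d$ is even, then for every $k\le n$, a predictor with slates of size at most $k$ makes $\Omega_d\bigl((n/k)^{2m}\eps^{-2}\log(1/\delta)\bigr)$ queries.
\end{restatable}

The proof spreads a change in the share of item $0$ over order $n^m$ faces of the convex hull. A small slate sees only a few of these faces, and the outcomes they affect already have constant probability, so the change is hidden by sampling noise.

An exponent linear in $d$ is unavoidable at coarse accuracy as well. For $d\ge6$ and $\eps<1/2$, apply Theorem~\ref{thm:blind} with $1-3\eta>2\eps$. Coupling the answers one query at a time shows that the transcripts of $q$ queries of size at most $k$ are within total variation distance $qC(k/n)^h$. An $(\eps,1/3)$-predictor needs this distance to be at least $1/3$, so $q=\Omega_{d,\eps}\bigl((n/k)^{\lfloor d/3\rfloor}\bigr)$.

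\section{Examples and scope}

\subsection{Two examples}

If items $1,2,3,4$ form a convex quadrilateral in this order, cutting along a diagonal gives
\[
P_{\{1,2,3,4\}}=P_{\{1,2,3\}}+P_{\{1,3,4\}}-P_{\{1,3\}}.
\]
The other diagonal must give the same result. The independence of the ECT from the triangulation thus becomes a restriction on choice data that can be tested with slates of size three.

In a spatial election, a voter at $y\in\R^d$ chooses the nearest candidate. This is a linear model with features $(x_i,\|x_i\|^2)$ and user $(2y,-1)$. In the absence of ties, top choices among at most $d+2$ candidates therefore determine all plurality scores. For instance, four candidates per ballot suffice in the plane, in contrast to the impossibility result for unrestricted preferences~\citep{halpern2024}.

\subsection{Limitations}

At constant accuracy, our bounds on $k(d,\eps)$ differ by a factor of three. The catalogue in Theorem~\ref{thm:blind} has $(d/\eta)^{O(d)}$ items, and we do not determine the required slate size for all intermediate $n$. The query bounds match for fixed $d$ and $\eps\le2^{-d}/3$, with constants that depend on $d$. Finally, all randomness in our model comes from the draw of the user. Lemma~\ref{lem:recovery} does not cover additional item-specific noise, as in mixed logit models.

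\section{Conclusion}

We showed that the simplex-wise computation of the ECT also computes the choices of a heterogeneous population. Slates of size $d+1$ recover all choice probabilities~(Lemma~\ref{lem:recovery}) at the optimal query cost~(Theorems~\ref{thm:upper}--\ref{thm:lower}), while slates of size $\lfloor d/3\rfloor$ admit no nontrivial guarantee~(Theorem~\ref{thm:blind}). The required slate size for linear random utility models is hence linear in the dimension. A natural next question is whether $k(d,\eps)/d$ converges for fixed $\eps$, and if so, to which value in $[1/3,1]$.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\subsection*{Reproducibility statement}
The results are theoretical and involve no experiments. Section~\ref{sec:background} states the model and the geometric facts we rely on, and Appendix~\ref{app:proofs} proves our lemmas, theorems, and corollaries.

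\appendix
\section{Full proofs}\label{app:proofs}

\recovery*

\begin{proof}
The case $|T|=1$ is trivial, so let $D\ge1$. Fix a generic user $\nu$, let $a<b$ be the least and the greatest utility in $T$, and put $H_t=\{y:y\cdot\nu\le t\}$. By convexity, $\chi(Q\cap H_t)=\1\{t\ge a\}$.

The set $\partial Q\cap H_t$ is empty for $t<a$, a point for $t=a$, and a $(D-1)$-sphere for $t\ge b$. For $a<t<b$, the boundary of the $D$-polytope $Q\cap H_t$ is the union of $\partial Q\cap H_t$ and the facet $Q\cap\partial H_t$, which meet in the boundary of that facet. Hence $\chi(\partial Q\cap H_t)=\chi(S^{D-1})-1+\chi(S^{D-2})=1$. In all cases,
\[
\chi(Q\cap H_t)-\chi(\partial Q\cap H_t)=(-1)^D\,\1\{b\le t\}.
\]
Applying Eq.~\eqref{eq:ect} to $K$ and to its boundary subcomplex gives
\[
\1\{b\le t\}=\sum_{\sigma\in K^\circ}(-1)^{D-\dim\sigma}\,\1\{t_\nu(\sigma)\le t\}\qquad\text{for all }t.
\]
Compare the jumps of both sides at $t=x_i\cdot\nu$. Since $\nu$ is generic, we obtain
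$\1\{c_\nu(T)=i\}=\sum_{\sigma\in K^\circ}(-1)^{D-\dim\sigma}\1\{c_\nu(\sigma)=i\}$.
Integrating over $\mu$ proves the claim.
\end{proof}

\identification*

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:recovery}. For necessity, we may work in the affine hull and assume $D=d$. Let $S_1,\dots,S_s$ be the slates of size exactly $d$. For each $l$, choose $g_l\ne0$ orthogonal to all differences of feature vectors in $S_l$.

Let $x_i$ be a vertex of the convex hull of the catalogue. The cone $G=\{\nu:(x_i-x_j)\cdot\nu>0\text{ for all }j\ne i\}$ is open and nonempty. The combinations of the vectors $x_i-x_j$ with positive coefficients form an open set, so one of them, $y$, satisfies $y\cdot g_l\ne0$ for all $l$. We have $y\cdot\nu>0$ on $G$. Rescale each $g_l$ so that $y\cdot g_l=-1$.

Choose $\nu_\emptyset\in G$ with $y\cdot\nu_\emptyset<1$ such that all users $\nu_A=\nu_\emptyset+\sum_{l\in A}g_l$, for $A\subseteq[s]$, are generic. The last condition excludes only finitely many hyperplanes. Let $\mu$ and $\mu'$ be the laws of $\nu_A$ for a uniformly random set $A$ of even and of odd size, respectively. Adding or removing $l$ changes the parity of $A$ and preserves the ranking of $S_l$. Thus $\mu$ and $\mu'$ agree on all slates of size at most $d$. For $A\ne\emptyset$ we have $y\cdot\nu_A<0$, so $\nu_A\notin G$. Hence $P^\mu_V(i)=2^{1-s}$ and $P^{\mu'}_V(i)=0$.
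\end{proof}

\patterns*

\begin{proof}
Fix one vector $\nu_Y$ realizing each pattern $Y$. Set $x_0=0$ and $x_j=L^ja_j$, with $L$ so large that $|x_j\cdot\nu_Y|$ is strictly increasing in $j$ for each of the finitely many patterns. Then $\nu_Y$ is generic. It chooses $\max(S\cap Y)$ from $S$ if $S\cap Y\neq\emptyset$, and $\min S$ otherwise. In particular, it chooses $0$ from $V$ exactly when $Y=\emptyset$. For $j\in S\setminus\{\min S\}$,
\[
\1\{c_{\nu_Y}(S)=j\}=\1\{j\in Y\}\prod_{l\in S,\ l>j}\bigl(1-\1\{l\in Y\}\bigr)
=\sum_{U\subseteq S:\ \min U=j}(-1)^{|U|-1}\1\{U\subseteq Y\}.
\]
The total variation distance between two distributions is at most the sum of their absolute differences over all outcomes but one. Omitting the outcome $\min S$ gives the bound.
\end{proof}

\blind*

\begin{proof}
Set
\[
\gamma=\frac{\eta}{16h^2},\qquad N=\Bigl\lceil\frac{4}{\eta\gamma^2}\Bigr\rceil,\qquad \Lambda=hN^{h-1}.
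\]
Let $R$ be the largest integer with $N(2\Lambda R+1)\le n-1$, and put $\theta=2h\Lambda/R$. For a suitable $n_0=(d/\eta)^{O(d)}$ and all $n\ge n_0$, we have
\begin{equation}\label{eq:params}
R\ge\frac{n}{5N\Lambda},\qquad \theta\le\frac{\eta}{(2N)^h}\le\frac1N.
\end{equation}
By Lagrange interpolation, every polynomial $p$ of degree less than $h$ and every $J\subseteq[N]$ of size $h$ satisfy
\begin{equation}\label{eq:lagrange}
\max_{i\in[N]}|p(i)|\le\Lambda\max_{i\in J}|p(i)|.
\end{equation}

\emph{Patterns.} Choose a set $E\subset[N]\times\Z$ of size $n-1$ that contains all $(i,z)$ with $|z|\le\Lambda R$, and identify it with $[n-1]$ in any order. To $(i,z)$ assign the vector
\[
a_{(i,z)}=\bigl(1,i,\dots,i^{2h-2},\ z,zi,\dots,zi^{h-1},\ z^2\bigr)\in\R^{3h}\subseteq\R^d.
\]
A subset of $E$ is a pattern if some linear combination of these monomials is positive on it and negative on its complement. Call $U\subseteq E$ \emph{transversal} if its elements have distinct first coordinates. We use two kinds of patterns.

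First, every transversal $U$ with $|U|<h$ is a pattern. Indeed, let $p_U$ be a polynomial of degree less than $h$ whose graph contains $U$, and use
\[
\tfrac12-(z-p_U(i))^2-\prod_{(i',z')\in U}(i-i')^2 .
\]
Second, let $p$ be the random polynomial of degree less than $h$ whose values $p(1),\dots,p(h)$ are independent and uniform on $[0,R]$. For fixed $\rho\in(0,1]$, the transversal set
\[
Y_\rho=\{(i,z)\in E:\ z<p(i)<z+\rho\}
\]
is almost surely a pattern, by means of $-(p(i)-z)(p(i)-z-\rho)$. Let $\pi_\rho$ be its law. By Eq.~\eqref{eq:lagrange}, $E$ contains $(i,\lfloor p(i)\rfloor)$ for every $i\in[N]$.

\emph{Near independence.} Fix $J\subseteq[N]$ of size $h$. The vector $p|_J$ is uniform on a full-dimensional parallelepiped in $\R^J$. Call a cell $g+[0,1)^J$, with $g\in\Z^J$, \emph{good} if it lies inside this parallelepiped. If $p(1),\dots,p(h)\in[\Lambda,R-\Lambda]$, then Eq.~\eqref{eq:lagrange}, applied to differences of polynomials, shows that the cell of $p|_J$ is good. So the cell is good with probability at least $1-\theta$. Conditionally on any good cell, the fractional parts of the values $p(i)$, $i\in J$, are independent and uniform.

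Let $\xi_i$ indicate that the fractional part of $p(i)$ lies in $(0,\rho)$. For $I\subseteq J$, the quantity
\[
\Pr\bigl[\lfloor p|_J\rfloor=g,\ \xi_i=1\text{ for all }i\in I\bigr]-\rho^{|I|}\Pr\bigl[\lfloor p|_J\rfloor=g\bigr]
\]
vanishes on good cells, and on the others its absolute value is at most the probability of the cell. Grouping the cells by $g|_I$ yields, for every $I\subseteq[N]$ with $|I|\le h$,
\begin{equation}\label{eq:near}
\sum_{U}\bigl|\widehat{\pi}_\rho(U)-\rho^{|I|}\,\widehat{\pi}_1(U)\bigr|\le\theta,
\end{equation}
where $U$ ranges over the transversal sets whose set of first coordinates is $I$.

Since $h\ge2$, the same conditioning gives $\mathbb{E}(\xi_i-\rho)(\xi_{i'}-\rho)\le\theta$ for $i\ne i'$. As $|Y_\rho|=\sum_i\xi_i$, Markov's inequality shows that for $\rho\ge\gamma$,
\begin{equation}\label{eq:empty}
\pi_\rho(\{\emptyset\})\le\frac{\mathbb{E}(|Y_\rho|-N\rho)^2}{N^2\rho^2}\le\frac{N+N^2\theta}{N^2\gamma^2}\le\frac\eta2 .
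\end{equation}

\emph{Mixing the widths.} Let $T_{h-1}$ be the Chebyshev polynomial and $f(\rho)=T_{h-1}\bigl(\frac{1+\gamma-2\rho}{1-\gamma}\bigr)$. There are points $\gamma=\rho_1<\dots<\rho_h=1$ with $f(\rho_l)=(-1)^{l-1}$. Let $\alpha_l$ be the value at $0$ of the $l$-th Lagrange basis polynomial for these points. It has sign $(-1)^{l-1}$. Interpolating the monomials and $f$ gives
\[
\sum_l\alpha_l=1,\qquad \sum_l\alpha_l\rho_l^{\,j}=0\quad(1\le j<h),
\]
\[
\sum_l|\alpha_l|=f(0)=\cosh\bigl(2(h-1)\operatorname{artanh}\sqrt\gamma\bigr)\le\cosh\sqrt\eta\le1+\eta .
\]
Define $\psi_0=\delta_\emptyset-\sum_l\alpha_l\pi_{\rho_l}$. It has total mass zero and $\|\psi_0\|\le2+\eta$, and Eq.~\eqref{eq:empty} gives $\psi_0(\{\emptyset\})\ge1-\eta$. Its moments vanish on sets that are not transversal. Summing Eq.~\eqref{eq:near} over the at most $N^h$ sets $I$ with $1\le|I|<h$, we get
\[
\sum_{1\le|U|<h}|\widehat\psi_0(U)|\le2N^h\theta .
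\]

\emph{Exact matching.} For transversal $U$ with $1\le|U|<h$, the signed measure $\omega_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\delta_W$ is supported on patterns of the first kind. It satisfies $\|\omega_U\|\le2^{h-1}$ and $\widehat\omega_U(U')=\1\{U'=U\}$ for all $U'\subseteq E$. Summing over these $U$, put
\[
\psi=\psi_0-\sum_U\widehat\psi_0(U)\,\omega_U .
\]
All moments of $\psi$ of order less than $h$ vanish, including its total mass, and its other moments equal those of $\psi_0$. By Eq.~\eqref{eq:params}, $\|\psi-\psi_0\|\le(2N)^h\theta\le\eta$. Hence $\psi(\{\emptyset\})\ge1-2\eta$, and the positive and negative parts $\psi^\pm$ have a common mass $Z\in[1-2\eta,1+\eta]$.

Let $\mu^\pm=\psi^\pm/Z$ and apply Lemma~\ref{lem:patterns}. Claim~(i) holds because $\mu^-(\{\emptyset\})=0$ and $(1-2\eta)/(1+\eta)\ge1-3\eta$. Claim~(ii) holds because a slate of size at most $h$ involves only moments of order less than $h$.

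\emph{Larger slates.} If $U$ is transversal and $|U|=h$, the event $U\subseteq Y_\rho$ confines $h$ values of $p$ to unit intervals. By Eq.~\eqref{eq:lagrange}, it confines $(p(1),\dots,p(h))$ to a cube of side $2\Lambda$, so its probability is at most $(2\Lambda/R)^h$. Since $|Y_\rho|\le N$,
\[
\sum_{U\subseteq S\cap E,\ |U|\ge h}\widehat\pi_\rho(U)\le2^N\Pr\bigl[|S\cap Y_\rho|\ge h\bigr]\le2^N\Bigl(\frac{2\Lambda|S|}{R}\Bigr)^h .
\]
Using $\sum_l|\alpha_l|\le2$, $Z\ge1/2$, Eq.~\eqref{eq:params}, and Lemma~\ref{lem:patterns}, we obtain~(iii) with $C=2^{N+2}(10N\Lambda^2)^h$.
\end{proof}

\slatesize*

\begin{proof}
The upper bound is part of Theorem~\ref{thm:upper}, proved next. For the lower bounds, suppose two populations agree on all slates of size at most $k$, while their values of $P_T(i)$ differ by more than $2\eps$. The output of a learner using such slates has the same law under both. It cannot lie in each of two disjoint intervals with probability $2/3$, so $k(d,\eps)>k$.

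For $d\ge6$, use Theorem~\ref{thm:blind} with $1-3\eta>2\eps$. For $d\le5$, we have $\lfloor d/3\rfloor\le1$, and two populations with opposite preferences on two items suffice. Finally, on $d+1$ affinely independent items, the proof of Corollary~\ref{cor:id} has $s=d+1$ and produces a difference of $2^{-d}$ that slates of size $d$ cannot detect.
\end{proof}

\upperbd*

\begin{proof}
Let $Q=\conv\{x_j:j\in T\}$ have dimension $D$. If $|T|=1$, then $P_T(i)=1$, and if $x_i$ is not a vertex of $Q$, then $P_T(i)=0$. Otherwise, take a pulling triangulation $K$ from a vertex $v\ne i$. Every simplex containing $i$ has the form $\tau$ or $\tau\cup\{v\}$, where $\tau$ is a boundary simplex containing $i$. Such simplices $\tau$ correspond to the faces of the link of $i$ in the boundary, which is a $(D-2)$-sphere. By Theorem~\ref{thm:ubt}, the sum in Lemma~\ref{lem:recovery} has at most $F=O_d(n^m)$ terms.

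Query each of these slates $t$ times and replace its choice probability by the empirical frequency. The resulting estimator is unbiased and is a sum of at most $Ft$ independent variables, each with range of length $1/t$. By Hoeffding's inequality, its error exceeds $\eps$ with probability at most $2\exp(-2\eps^2t/F)$. Taking $t=\lceil F\log(2/\delta)/(2\eps^2)\rceil$ proves the first claim. For the second, query all $O(n^{d+1})$ slates of size at most $d+1$, replace $\delta$ by $\delta/(n2^n)$ in the choice of $t$, and take a union bound over $(T,i)$.
\end{proof}

\lowerbd*

\begin{proof}
Write $d=e+2r+1$ with $e\in\{1,2\}$, so that $m=r+e-1$. Let $k$ be the permitted slate size, with $k=d+1$ if $e=2$. Put $N=\lfloor n/d\rfloor\ge3$ and $u(s)=(\cos\frac{2\pi s}{N},\sin\frac{2\pi s}{N})$. Our users have the form $(w_0,w_1,\dots,w_r,1)$ with $w_0\in\R^e$ and $w_1,\dots,w_r\in\R^2$. An item is thus specified by its utility, an affine function of $(w_0,\dots,w_r)$.

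\emph{Base items.} We first construct a set $B$ of items whose utilities depend only on $w_0$, including an item $0$ of utility zero. We also construct a probability measure $\beta$ and a finitely supported signed measure $\phi_0$ on $\R^e$, neither producing ties in $B$, such that:
\begin{enumerate}
\item[(a)] $\phi_0$ has total mass zero, $\|\phi_0\|\le2^e$, and $P_B^{\phi_0}(0)=1$;
\item[(b)] on every slate $S_0\subseteq B$ with $|S_0|\le4$, at most two items $i$ have $P^{\phi_0}_{S_0}(i)\neq0$, and these satisfy $|P^{\phi_0}_{S_0}(i)|=N^{1-e}$ and $P^\beta_{S_0}(i)\ge1/36$.
\end{enumerate}
For $e=1$, add one item of utility $w_0$, let $\phi_0=\delta_{-1}-\delta_1$, and let $\beta$ be uniform on $\{-1,1\}$.

For $e=2$, fix $0<\lambda<\min\{\frac13,\frac12(1-\cos\frac{2\pi}N)\}$. For each $j\in\Z/N\Z$, add items $p_j$ and $q_j$ with respective utilities
\[
w_0\cdot u(j)-1\qquad\text{and}\qquad\lambda\bigl(w_0\cdot u(j+\tfrac14)-\cos\tfrac{\pi}{2N}\bigr).
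\]
At $w_0=u(j)$, the items $0,p_j,q_j$ have utility zero. The other $q_l$ have distinct utilities in $[-2\lambda,0)$, and the other $p_l$ have utilities below $-2\lambda$, with ties only in the pairs $p_{j+s},p_{j-s}$. The gradients of the utilities of $p_j$ and $q_j$ are linearly independent. We can therefore choose $a_j,b_j\in\R^2$ such that
\[
0\succ p_j\succ q_j\ \text{ at }u(j)+a_j,\qquad p_j\succ0\succ q_j\ \text{ at }u(j)+b_j .
\]
These rankings are reversed at $u(j)-a_j$ and $u(j)-b_j$. We take $a_j,b_j$ small and generic, so that the four points have no ties and preserve every strict preference held at $u(j)$. Put
\[
\phi^{(j)}=\delta_{u(j)+a_j}+\delta_{u(j)-a_j}-\delta_{u(j)+b_j}-\delta_{u(j)-b_j},\qquad \phi_0=\frac1N\sum_j\phi^{(j)} .
\]
Consider the items of a slate $S_0\subseteq B$ that have maximal utility at $u(j)$. If there is one, all four points choose it. If there are two, each pair of opposite points chooses each of them once. In both cases $P^{\phi^{(j)}}_{S_0}=0$. Otherwise $S_0\supseteq\{0,p_j,q_j\}$, and the four points choose $0,q_j,p_j,q_j$ in the order listed. Then $P^{\phi^{(j)}}_{S_0}$ equals $1$ at item $0$, equals $-1$ at $p_j$, and vanishes elsewhere. This proves~(a). It also proves the assertions about $\phi_0$ in~(b), since four items contain at most one such triple.

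Let $\beta$ be uniform on the disc of radius $3$ about the origin. Item $0$ is chosen when $\|w_0\|<1/2$, an event of probability $1/36$. Next, consider the two triangles with vertices $2u(j)$, $3u(j)$, and $2u(j)\pm2u(j)^\perp$. On both, $p_j$ has utility at least $1$ and beats item $0$ and every $q_l$. A four-item slate containing the triple has at most one further item $p_l$, and $p_j$ beats it on a triangle whose sign satisfies $\pm u(j)^\perp\cdot u(l)\le0$. Each triangle has probability $1/(9\pi)>1/36$. This completes the proof of~(b).

\emph{Outer items.} For $b\in[r]$ and $j\in\Z/N\Z$, add an item of utility $L^{\iota(b,j)}(w_b\cdot u(j)-1)$, where $\iota$ enumerates these items by $1,\dots,rN$. We call the items with a given $b$ a \emph{block}. Choose points $y_j,y'_j\in\R^2$ at which the functions $w\mapsto w\cdot u(l)-1$ are all nonzero, and are positive exactly for $l=j$ and for $l\in\{j,j+1\}$, respectively. Suitable multiples of $u(j)$ and $u(j+\frac12)$ have this property. Put
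\[
\phi=\delta_0-\frac2N\sum_j\delta_{y_j}+\frac1N\sum_j\delta_{y'_j},\qquad\psi=\phi_0\otimes\phi^{\otimes r}.
\]
Then $\|\psi\|\le2^e4^r=2^{d-1}$. Suppose a slate $S$ contains $s_b$ items of block $b$, which include $A_b$ of the pairs $\{j,j+1\}$. The $\phi$-measure of the event that none of these items has positive utility is
\[
1-\frac{2(N-s_b)}N+\frac{N-2s_b+A_b}N=\frac{A_b}N .
\]
Take $L$ so large that, on the supports of $\psi$ and $\beta\otimes\delta_0^{\otimes r}$, the absolute utilities of the outer items increase strictly with $\iota$ and exceed those of all base items. We have used at most $dN\le n$ items. Complete the catalogue with items of distinct constant utilities, low enough to be ranked last on these supports.

\emph{Effect on one query.} Let $S_0=S\cap B$. Whether a given item outside $B$ is chosen from $S$ does not depend on $w_0$. Since $\phi_0$ has total mass zero, $P_S^\psi$ vanishes outside $S_0$. An item $i\in S_0$ is chosen exactly when it is best in $S_0$ and no outer item of $S$ has positive utility. Therefore
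\begin{equation}\label{eq:signal}
P^\psi_S(i)=P^{\phi_0}_{S_0}(i)\prod_{b=1}^r\frac{A_b}{N}\qquad(i\in S_0).
\end{equation}
In particular, $P^\psi_V(0)=1$. Now let $|S|\le k$ and $P_S^\psi\ne0$. Then $|S_0|\le4$. This is clear for $e=1$, and for $e=2$ the slate needs two items from each block, while $k=2r+4$. By~(b) and Eq.~\eqref{eq:signal}, $P^\psi_S$ is nonzero on at most two items, where its absolute value is at most $(k/N)^m$.

\emph{Two populations.} Define
\[
\mu=\tfrac12\,\beta\otimes\delta_0^{\otimes r}+\tfrac12\,\frac{|\psi|}{\|\psi\|},\qquad\mu'=\mu+3\eps\psi .
\]
Both are populations because $3\eps\le2^{-d}\le1/(2\|\psi\|)$. Their values of $P_V(0)$ differ by $3\eps$. On a permitted slate, every outcome affected by $\psi$ has probability at least $1/72$ under $\mu$, by~(b). Bounding the Kullback--Leibler divergence by the chi-squared divergence gives
\[
\mathrm{KL}\bigl(P^{\mu'}_S\,\big\|\,P^\mu_S\bigr)\le2\cdot72\cdot9\eps^2(k/N)^{2m}.
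\]
By the chain rule, the divergence between the transcripts of $q$ adaptive queries is at most $q$ times this bound. An $(\eps,\delta)$-predictor yields a test between $\mu$ and $\mu'$ whose two error probabilities are at most $\delta$. By the Bretagnolle--Huber inequality~\citep[Lemma~2.6]{tsybakov2009}, the error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
\[
q\ge\frac{(N/k)^{2m}}{1296\,\eps^2}\,\log\frac1{4\delta},
\]
which proves both claims.
\end{proof}

\end{document}
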